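# Sigmoid Gating is Polynomially Less Sample Efficient on Softmax-Gated Data: Exact Rates in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Sigmoid gating removes the competition among experts that softmax gating imposes, and recent theory argues that it is the more sample efficient of the two. That theory fits each gate to data generated by the same gate. We determine what happens when both are fitted to data from a softmax-gated mixture of $k\ge3$ competing experts. Softmax least squares attains regression error $(\log n/n)^{1/2}$ at every temperature. For linear or polynomial experts, we prove that sigmoid least squares with the best number of fitted experts has error of exact order
$$(\log n/n)^{\frac{k-1}{4k-6}}$$
once the inverse temperature exceeds a constant multiple of $(n/\log n)^{1/(2k-3)}$. This range includes top-1 routing, and the order of the threshold is sharp. The exponent is $1/3$ for three experts and decreases to $1/4$. The cause is an exact approximation law: $m$ sigmoid-gated experts approximate a sharply routed softmax mixture with error of order $m^{-(k-1)/(2k-4)}$. The lower bound in this law needs no restriction on the weights and holds for every continuous gate that acts on each score separately. The same rates hold up to logarithms for GELU experts. For ReLU experts and $k\ge5$, we obtain a weaker polynomial separation.

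## 1 Introduction

A mixture of experts (MoE) [8] combines several regression functions with input-dependent weights. These weights are computed by a gate from one affine score per expert. A softmax gate compares the scores with one another. A sigmoid gate [4] transforms each score separately, so that no expert gains weight at the expense of another.

Nguyen, Ho and Rinaldo [15] argued that the sigmoid gate needs fewer samples. Their theory assumes sigmoid-gated data and derives its upper bounds for the experts from a regression rate of order $(\log n/n)^{1/2}$. Their main experiment goes further: it draws data from a softmax-gated model and fits both gates to it. They leave two extensions open, namely rates that are uniform in the true parameters and rates for regression functions outside the sigmoid class. We show that the parametric rate cannot survive both extensions, even for softmax-gated data, and we find the rate that replaces it.

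**Related works.** Least squares for softmax gating was analyzed in [14]. The sigmoid analysis of [15] has since been carried over to self-attention [20], normalized gates [13] and classification [16]. In these theories the data follow the gate being fitted. Oracle inequalities for MoE regression are given in [6]. We know of no earlier sharp rate for fitting sigmoid gates to softmax-gated data.

With constant experts, a sigmoid-gated MoE is a shallow network. For Barron-type classes in dimension $D$, such networks have the sharp worst-case approximation rate $m^{-1/2-1/(2D)}$ under a bound on the outer weights [1, 12, 18]. Lower bounds for unrestricted sums of ridge functions are known for worst-case Sobolev functions [5, 11] and for radial functions [9]. We borrow from those works the projection of ridge sums onto polynomials. Wang [19] combines the radial bound with a difference operator that preserves ridge directions, which is the closest precedent for our lower bound. The closest target is the maximum function. For it, Safran, Reichman and Valiant [17] prove a polynomial depth-two lower bound, assuming exponentially bounded weights and without identifying the optimal exponent.

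Our upper bound uses a ridgelet representation [2], stratified sampling [12] and antithetic pairs [7]. Bounding the error of least squares from below by exhibiting a better fit to the noise is in the spirit of [3, 10].

**Problem setup.** We observe
$$Y_i=g_\tau(X_i)+\epsilon_i,\qquad i=1,\dots,n.$$
The inputs are i.i.d. from a distribution $\mu$ on $\mathcal X=[-1,1]^d$. The errors are i.i.d. $\mathcal N(0,\nu)$ with $\nu>0$ and are independent of the inputs. The regression function is a softmax-gated MoE with $k\ge 3$ experts:
$$g_\tau(x)=\sum_{i=1}^k s_{i,\tau}(x)\,h(x,\eta_i^*),\qquad s_{i,\tau}(x)=\frac{e^{\tau z_i(x)}}{\sum_{j=1}^k e^{\tau z_j(x)}},\qquad z_i(x)=(\beta_{1i}^*)^\top x+\beta_{0i}^*.$$
The scores and experts are fixed. The inverse temperature $\tau\in[1,\infty]$ may depend on $n$. The value $\tau=\infty$ denotes top-1 routing, in which $s_{i,\infty}$ is the indicator that $z_i$ is the largest score.

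**Least squares estimation.** Let $\sigma(u)=1/(1+e^{-u})$. The class of sigmoid-gated mixtures with $m$ experts is
$$\mathcal F_m=\Big\{x\mapsto\sum_{j=1}^m\sigma(\beta_{1j}^\top x+\beta_{0j})\,c_j\,h(x,\eta_j):\ (\beta_{1j},\beta_{0j})\in\mathbb R^{d+1},\ |c_j|\le1,\ \eta_j\in\Omega\Big\}.$$
For linear experts with $\Omega$ a centered ball, the output weight $c_j$ is absorbed into $\eta_j$, and the model is that of [15].

Let $\mathcal F_{m,n}$ be the compact subclass with $\|(\beta_{1j},\beta_{0j})\|\le n^4$ for all $j$ and $\|f\|_\infty\le M$, where $M$ is a sufficiently large constant. We study any minimizer
$$\widehat f_{m,n}\in\operatorname*{arg\,min}_{f\in\mathcal F_{m,n}}\sum_{i=1}^n\big(Y_i-f(X_i)\big)^2.$$

**Technical challenges.** There are three difficulties. First, we need a lower bound for one explicit, non-radial function against sums whose terms may be arbitrarily large and cancel. Second, the general rate for Barron-type classes does not match that bound, so the construction must use the conical shape of the routing regions. Third, an approximation bound says nothing about large $m$. There we must show that least squares overfits in a way that is visible away from the sample points.

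**Contributions.** Throughout, put
$$\alpha=\frac{k-1}{2(k-2)},\qquad \tau_n=\Big(\frac n{\log n}\Big)^{\frac1{2k-3}},\qquad m_n=\tau_n^{k-2},\qquad r_n=\Big(\frac{\log n}{n}\Big)^{\frac{k-1}{4k-6}}.$$

**(C.1) Number of experts.** For polynomial experts, the distance from $g_\tau$ to $\mathcal F_m$ has exact order $m^{-\alpha}$ for $m\le c\tau^{k-2}$. It is of smaller order when $m\gg\tau^{k-2}$ (Corollary 1 and Theorem 2).

**(C.2) The whole error curve.** For the same experts and $\tau\ge C\tau_n$, the least squares error has exact order $m^{-\alpha}+(m\log n/n)^{1/2}$, simultaneously for all $m\le n^{1-\gamma}$, where $\gamma>0$ is any small constant. Its minimum has order $r_n$ (Theorem 3 and Corollary 2).

**(C.3) Neural experts.** The exponent is unchanged for analytic experts such as GELU networks. For ReLU experts we bound it from both sides, and both bounds tend to $1/4$ as $k$ grows.

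**Table 1.** Regression error of least squares on sharply routed softmax-gated data. The sigmoid row uses the best $m\le n^{1-\gamma}$.

| Fitted gate | Polynomial experts | GELU experts | ReLU experts ($k\ge4$) |
|---|---|---|---|
| Softmax | $\mathcal O(\sqrt{\log n/n})$ | $\mathcal O(\sqrt{\log n/n})$ | $\mathcal O(\sqrt{\log n/n})$ |
| Sigmoid | $\Theta(r_n)$ | $r_n$ up to logarithms | between $r_n^{(k-2)/(k-3)}$ and $r_n$ |

**Outline.** Section 2 gives the assumptions and the softmax benchmark. Section 3 states the results for sigmoid gating, and Section 4 discusses their scope. All proofs are in the appendix.

**Notation.** We write $[k]=\{1,\dots,k\}$, $D=k-1$ and $h_i^*=h(\cdot,\eta_i^*)$. For a function, $\|\cdot\|$ is the $L^2(\mu)$ norm, and for a vector it is the Euclidean norm. We set $\|u\|_n^2=n^{-1}\sum_i u(X_i)^2$ and $\langle\epsilon,u\rangle_n=n^{-1}\sum_i\epsilon_iu(X_i)$. Positive constants $c,C$, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, may change from line to line. They may depend on the fixed ingredients of the model, including $k$ and $d$, and on $M$ and $\gamma$. They never depend on $n$, $m$ or $\tau$.

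## 2 Preliminaries

The following assumptions are in force throughout.

**(A.1) Design and expert class.** The density of $\mu$ lies between two positive constants. The set $\Omega\subset\mathbb R^q$ is compact and contains every $\eta_i^*$. The function $h$ is continuous, and it is Lipschitz in $\eta$ uniformly over $x\in\mathcal X$.

**(A.2) Competing gates.** The slopes $\beta_{11}^*,\dots,\beta_{1k}^*$ are affinely independent, and $z_1(x_0)=\dots=z_k(x_0)$ at some interior point $x_0$ of $\mathcal X$.

**(A.3) Distinct experts.** The true experts are $C^k$ near $x_0$, and the values $h_1^*(x_0),\dots,h_k^*(x_0)$ are not all equal.

When $d\ge k-1$, assumption (A.2) holds with $x_0=0$ for almost every bias-free router. The smoothness in (A.3) holds for ReLU experts whose kinks avoid $x_0$.

Our benchmark is the standard softmax rate [14], stated uniformly in the temperature.

**Proposition 1.** *Fix $k'\ge k$. Let $\widehat g_n$ be a least squares estimator over softmax-gated mixtures with at most $k'$ experts, expert parameters in $\Omega$, and gating parameters of norm at most $n^4$. For every $\tau\in[1,\infty]$, with probability at least $1-C/n$,*
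$$\|\widehat g_n-g_\tau\|\le C(\log n/n)^{1/2}.$$

The proof is in Appendix A.4.

## 3 Convergence Rates under Sigmoid Gating

We first determine the approximation error
$$E_m(\tau)=\inf_{f\in\mathcal F_m}\|f-g_\tau\|,$$
and then turn to the estimator.

### 3.1 Number of Sigmoid-Gated Experts

The lower bound holds for a class much larger than $\mathcal F_m$.

**Definition 1 (Ridge sums).** The class $\mathcal R_{m,r,p}$ consists of the functions $x\mapsto\sum_{j=1}^mP_j(x)\phi_j(W_jx)$. Here $P_j$ is any polynomial of degree at most $p$, $W_j$ is any $r\times d$ matrix, and $\phi_j:\mathbb R^r\to\mathbb R$ is any continuous function.

**Theorem 1.** *Let $1\le r\le k-2$, and let $U\subseteq\mathcal X$ be a neighborhood of $x_0$. There is $c>0$, independent of $m$, $p$ and $\tau$, such that whenever $K:=m(p+1)^{k-1+r}\le c\tau^{k-1-r}$,*
$$\inf_{f\in\mathcal R_{m,r,p}}\|(f-g_\tau)\mathbf 1_U\|\ge c\,K^{-\frac{k-1}{2(k-1-r)}}.$$

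The proof is in Appendix A.1. Taking one finite difference in each of the $k$ scores turns $g_\tau$ into a small bump where all the experts tie. Differences and translations preserve the directions of a ridge sum. If the directions suffice to reproduce that bump, they therefore suffice for all of its translates, and a dimension count rules this out.

We apply the theorem to three types of experts:

- *Polynomial experts:* $h(\cdot,\eta)$ is a polynomial of bounded degree.
- *Analytic experts:* $h$ is jointly real analytic near $\{x_0\}\times\Omega$. Examples are GELU, SiLU and tanh networks of any fixed architecture.
- *Ridge experts:* $h(x,(a,b))=\varphi(a^\top x+b)$ with $\varphi$ continuous, such as ReLU.

**Corollary 1.**

*(a) For polynomial experts, $E_m(\tau)\gtrsim m^{-\alpha}$ if $m\le c\tau^{k-2}$.*

*(b) For analytic experts, $E_m(\tau)\gtrsim[m\log^k(2m)]^{-\alpha}$ if $m\log^k(2m)\le c\tau^{k-2}$.*

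*(c) For ridge experts and $k\ge4$, $E_m(\tau)\gtrsim m^{-\frac{k-1}{2(k-3)}}$ if $m\le c\tau^{k-3}$.*

The next result matches part (a) with no logarithmic loss.

**Theorem 2.** *For every $m\ge1$ and $\tau\in[1,\infty]$, there is $f\in\mathcal F_m$ with $\|f\|_\infty\le C$ and gating parameters of norm at most $Cm^4$ such that*
$$\|f-g_\tau\|\le C\varepsilon_{m,\tau},\qquad\text{where}\quad\varepsilon_{m,\tau}:=m^{-\alpha}\min\{1,\tau^{k-2}/m\}^{\frac1{2k}}.$$

The proof is in Appendix A.2. We note three consequences.

**(i)** For polynomial experts and top-1 routing, accuracy $\varepsilon$ takes exactly order $\varepsilon^{-2+2/(k-1)}$ sigmoid-gated experts. Three competing experts already cost order $1/\varepsilon$. Two cost nothing extra, since a two-way softmax weight is a sigmoid.

**(ii)** This order cannot be improved by replacing $\sigma$ with another continuous function, by choosing a different such function for each expert, or by removing all parameter bounds. Each of these models lies in $\mathcal R_{m,1,p}$.

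**(iii)** With constant experts, the results give the exact $L^2$ rate $m^{-\alpha}$ at which shallow sigmoid networks approximate a coordinate of the argmax of $k$ affine scores.

### 3.2 Least Squares Estimation

More experts reduce the approximation error. The next theorem shows that least squares pays for each of them.

**Theorem 3.** *Fix $\gamma\in(0,1/4]$. For every $\tau\in[1,\infty]$, the following hold with probability at least $1-C/n$, simultaneously for all $m$ in the stated ranges and for all choices of minimizers.*

*(a) If $m\le n^{1-\gamma}$, then $\|\widehat f_{m,n}-g_\tau\|\lesssim\varepsilon_{m,\tau}+(m\log n/n)^{1/2}$.*

*(b) If $Cm_n\le m\le n^{1-\gamma}$, then $\|\widehat f_{m,n}-g_\tau\|\gtrsim(m\log n/n)^{1/2}$.*

*(c) If $m>n^{1-\gamma}$, then $\|\widehat f_{m,n}-g_\tau\|_n\gtrsim n^{-\gamma}$.*

The proof is in Appendix A.3. Combining it with Corollary 1 gives our main conclusion.

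**Corollary 2.** *Let $e_n=\min_{m\le n^{1-\gamma}}\|\widehat f_{m,n}-g_\tau\|$. With probability at least $1-C/n$, we have $e_n\lesssim r_n$, and the following hold.*

*(a) For polynomial experts and $\tau\ge C\tau_n$,*
$$\|\widehat f_{m,n}-g_\tau\|\asymp m^{-\frac{k-1}{2(k-2)}}+\Big(\frac{m\log n}{n}\Big)^{1/2}\quad\text{for all }m\le n^{1-\gamma},\qquad\text{and hence}\quad e_n\asymp r_n.$$

*(b) For analytic experts and $\tau\ge C\tau_n\log^3n$, we have $e_n\gtrsim r_n/\log^kn$.*

*(c) For ridge experts, $k\ge4$ and $\tau\ge C\tau_n^{(k-2)/(k-3)}$, we have $e_n\gtrsim r_n^{(k-2)/(k-3)}$.*

The proof is in Appendix A.4. We add three remarks.

**(i)** The bounds hold for all $m\le n^{1-\gamma}$ at once, so no data-dependent choice of $m$ in this range can improve them. For still larger $m$, Theorem 3(c) shows that the error at the design points is at least of order $n^{-1/4}$.

**(ii)** The order of the threshold $\tau_n$ is sharp. If $\tau=o(\tau_n)$, take $m=\lceil\omega_nm_n\rceil$ in Theorem 3(a), with $\omega_n\to0$ slowly enough. This gives $e_n=o(r_n)$.

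**(iii)** The experiment in [15] uses $k=8$. For linear experts, our threshold is then $(n/\log n)^{1/13}$ and our rate is $(\log n/n)^{7/26}$. The slopes in that experiment are small, so we do not contradict its reported numbers. Our result concerns the same protocol with a sharper router.

## 4 Discussion

We have measured the statistical cost of removing competition from the gate when the data contain it. For polynomial experts and sharp routing, the cost is determined up to constants, including the power of the logarithm.

**Practical implications.**

**(I.1) The ranking of the gates depends on the data.** Under top-1 routing with linear experts, softmax least squares reaches error $\varepsilon$ with order $\varepsilon^{-2}$ samples. Sigmoid least squares needs order $\varepsilon^{-4+2/(k-1)}$. Both counts omit one logarithm.

**(I.2) Choosing the wrong gate has an asymmetric cost.** Write $z_S=\sum_{i\in S}z_i$. Expanding $\prod_i(1+e^{z_i})$ gives the elementary identity
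$$\sum_{i=1}^k\sigma(z_i)h_i=\sum_{S\subseteq[k]}\frac{e^{z_S}}{\sum_{S'\subseteq[k]}e^{z_{S'}}}\sum_{i\in S}h_i.$$
So $2^k$ softmax-gated linear experts represent $k$ sigmoid-gated ones exactly, at every temperature. By Corollary 1, no number depending only on $k$ suffices in the other direction.

**Limitations and future directions.**

1. Our loss is the regression error. The statistical lower bounds concern least squares over $\mathcal F_{m,n}$. They do not apply, for example, to fitting a softmax model and then distilling it into a much larger sigmoid model.
2. The exact exponent for ReLU experts remains open, as does the exact rate for $\tau\ll\tau_n$.
3. We keep $k$ and $d\ge k-1$ fixed and do not track how the constants depend on them.

## Appendix A: Proof of Main Results

### A.1 Proof of Theorem 1 and Corollary 1

Let $B_R$ be the centered ball of radius $R$ in $\mathbb R^D$. Norms written as $L^2(\cdot)$ use Lebesgue measure. We use Jackson's inequality [5, Proposition 2.5]: on a fixed ball $B$, every $u\in H^1(B)$ is within $L^2(B)$-distance $CN^{-1}\|u\|_{H^1(B)}$ of a polynomial of degree at most $N$.

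Given $r\times D$ matrices $W_1,\dots,W_m$, let $\mathcal V$ be the linear span of all functions $P(y)\phi(W_jy)$ with $j\in[m]$, $\deg P\le p$ and $\phi$ continuous. This space is invariant under translations.

**Lemma 1.** *Fix $R>0$, $r<D$ and a compact set $\mathcal K\subset L^2(\mathbb R^D)\setminus\{0\}$ of functions supported in $[-1,1]^D$. There is $C_*$, depending only on these data, such that if $t>0$ and $t^{-(D-r)}\ge C_*m(p+1)^{D+r}$, then*
$$\|F-b(\cdot/t)\|_{L^2(B_R)}\ge\tfrac14\,t^{D/2}\|b\|_{L^2}\qquad\text{for all }F\in\mathcal V,\ b\in\mathcal K.$$

*Proof.* Enlarging $\mathcal V$ if necessary, assume that each $W_j$ has orthonormal rows. Let $B=B_{R/2}$, and let $\Pi$ be the orthogonal projection of $L^2(B)$ onto the polynomials of degree at most $N$. We claim that
$$\dim\Pi\mathcal V\le m(p+1)^D(N+p+1)^r.\tag{1}$$

Let $T$ be uniform on $B$. Given $W_jT=u$, the orthogonal component of $T$ is uniform on a centered ball of squared radius $R^2/4-\|u\|^2$. A monomial of degree $a$ in that component has conditional mean zero if $a$ is odd, and a multiple of $(R^2/4-\|u\|^2)^{a/2}$ if $a$ is even. Hence, for $\deg P\le p$ and $\deg P'\le N$, the conditional mean $\mathbb E[P(T)P'(T)\mid W_jT]$ is a polynomial of degree at most $N+p$ in $r$ variables.

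Require this polynomial to vanish for every $j$ and every monomial $P$ of degree at most $p$. This imposes at most $m(p+1)^D(N+p+1)^r$ linear conditions on $P'$. Any $P'$ satisfying them is orthogonal to $\mathcal V$, and therefore to $\Pi\mathcal V$. This proves (1).

Now suppose that the conclusion fails for some $F$ and $b$. Taking $C_*$ large makes $t$ small. Let $w_1,\dots,w_L$ be the points of $3t\mathbb Z^D\cap B_{R/4}$, so that $L\ge ct^{-D}$. The functions
$$b_l=\frac{b((\cdot-w_l)/t)}{t^{D/2}\|b\|_{L^2}}$$
are orthonormal in $L^2(B)$. Since $B-w_l\subset B_R$, translating and rescaling $F$ gives $F_l\in\mathcal V$ with $\|F_l-b_l\|_{L^2(B)}\le1/4$.

By compactness of $\mathcal K$, the function $b/\|b\|_{L^2}$ is within $1/8$ of one of finitely many fixed functions in $C_c^\infty$. Thus $b_l$ is within $1/8$ of a function with $H^1$ norm at most $C/t$. Jackson's inequality gives one $N\le C/t$ such that $\|b_l-\Pi b_l\|_{L^2(B)}\le1/4$ for all $l$.

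It follows that $\|b_l-\Pi F_l\|_{L^2(B)}\le1/2$. The projection of each $b_l$ onto $\Pi\mathcal V$ therefore has squared norm at least $3/4$. Summing over the orthonormal family gives
$$ct^{-D}\le\tfrac34L\le\dim\Pi\mathcal V\le Cm(p+1)^{D+r}t^{-r},$$
which is false for large $C_*$. ∎

**Proof of Theorem 1.**

**Step 1 – Slicing.** By (A.2), there are affine coordinates $(y,v)\in\mathbb R^D\times\mathbb R^{d-D}$ centered at $x_0$ with $y_j=z_j-z_k$ for $j\in[D]$. Set $y_k=0$. Choose $R$ so small that:

- the set $\{\|y\|\le2R,\ \|v\|\le R\}$ lies in $U$ and in the region where the true experts are $C^k$;
- the numbers $a_i=h_i^*(0,v)$ are not all equal whenever $\|v\|\le R$.

Fix such a $v$ and suppress it from the notation. If $d=D$, there is no $v$. All bounds below are uniform in $v$. The restriction of $f\in\mathcal R_{m,r,p}$ to this slice belongs to a space $\mathcal V$ as above.

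Let $S_i(y)=\mathbf 1\{y_j<y_i\text{ for all }j\ne i\}$. Let $Z_j=\Gamma_j-\Gamma_k$, where the $\Gamma_j$ are independent standard Gumbel variables. The classical Gumbel-max identity reads
$$s_{i,\tau}(y)=\mathbb E\,S_i(y+Z/\tau).\tag{2}$$

**Step 2 – Differences of the hard gate.** Let $e_1,\dots,e_D$ be the standard basis, and put $e_k=-\sum_{j\le D}e_j$. Define
$$\Delta_j^tF=F(\cdot+te_j)-F,\qquad\Delta_A^t=\prod_{j\in A}\Delta_j^t,\qquad\Delta^t=\Delta_{[k]}^t.$$
For fixed $i$, the forms $u_j=y_j-y_i$ with $j\ne i$ are the coordinates dual to the basis $(e_j)_{j\ne i}$. Also $u_j(e_i)=-1$. Hence, for $A\subseteq[k]\setminus\{i\}$,
$$\Delta_A^tS_i=(-1)^{|A|}\prod_{j\in A}\mathbf 1\{-t\le u_j<0\}\prod_{j\notin A\cup\{i\}}\mathbf 1\{u_j<0\}.\tag{3}$$
Taking $A=[k]\setminus\{i\}$ and $t=1$, and then applying $\Delta_i^1$, gives
$$\Delta^1S_i=(-1)^D\big(\mathbf 1\{u\in[0,1)^D\}-\mathbf 1\{u\in[-1,0)^D\}\big).$$
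Consequently, almost everywhere,
$$b(y):=\Delta^1\sum_{i}a_iS_i(y)=(-1)^D\big(a_{\arg\min_jy_j}-a_{\arg\max_jy_j}\big)\,\mathbf 1\{\max_jy_j-\min_jy_j\le1\}.$$

This function is supported in $[-1,1]^D$. It is nonzero in $L^2$, because each ordered pair of distinct indices occurs as the minimizer and maximizer on a subset of positive measure. As $v$ varies, the functions $b$ form a compact set $\mathcal K$ as in Lemma 1. Finally, $b$ is a bounded combination of indicators of fixed parallelepipeds, so
$$\|b(\cdot+w)-b\|_{L^2}\le C\|w\|^{1/2}.\tag{4}$$

**Step 3 – Differences of the regression function.** For small $t$ with $t\tau\ge1$, we claim that
$$\|\Delta^tg_\tau-b(\cdot/t)\|_{L^2(B_R)}\le Ct^{D/2}\big[t^{1/2}+(t\tau)^{-1/2}\big].\tag{5}$$
Write $h_i^*=a_i+\tilde h_i$, so that $\tilde h_i(0)=0$. By (2) and the scale invariance of $S_i$,
$$\Delta^t\sum_ia_is_{i,\tau}(y)=\mathbb E\,b\big((y+Z/\tau)/t\big).$$
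By (4) and Minkowski's inequality, this is within $Ct^{D/2}(t\tau)^{-1/2}$ of $b(\cdot/t)$.

For the remaining part, condition on $w=Z/\tau$ and let $A_i=[k]\setminus\{i\}$. The discrete Leibniz rule gives
$$\Delta_{A_i}^t\big[\tilde h_i\,S_i(\cdot+w)\big](y)=\sum_{A\subseteq A_i}(\Delta^t_{A_i\setminus A}\tilde h_i)\Big(y+t\sum_{j\in A}e_j\Big)\,(\Delta_A^tS_i)(y+w).$$
We bound each term in $L^2(B_{3R/2})$.

- If $|A|<D$, the first factor is $\mathcal O(t^{D-|A|})$ uniformly. By (3), the second has norm $\mathcal O(t^{|A|/2})$. The term is therefore $\mathcal O(t^{(D+1)/2})$.
- If $|A|=D$, the second factor is supported on a set of volume $t^D$ on which $\|y\|\le Ct+\|w\|$. Since $\tilde h_i(0)=0$, the term is $\mathcal O(t^{D/2}(t+\|w\|))$.

The last difference $\Delta_i^t$ costs a factor of two on passing to $B_R$. Since $\mathbb E\|w\|\le C/\tau\le Ct$, averaging over $w$ proves (5).

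**Step 4 – Conclusion.** Take $t=(C_1K)^{-1/(D-r)}$ with $C_1\ge C_*$. Since $\Delta^tf\in\mathcal V$, Lemma 1 and (5) give
$$2^k\|f-g_\tau\|_{L^2(B_{2R})}\ge\|\Delta^tf-\Delta^tg_\tau\|_{L^2(B_R)}\ge t^{D/2}\Big[\tfrac14\|b\|_{L^2}-Ct^{1/2}-C(t\tau)^{-1/2}\Big].$$
Choose $C_1$ large, so that $t$ is small. Then choose $c$ in the hypothesis $K\le c\tau^{D-r}$ small, so that $t\tau$ is large. The bracket is now at least a positive constant. Squaring, integrating over $v$ and using the lower bound on the density completes the proof. ∎

**Proof of Corollary 1.** Part (a) follows from $\mathcal F_m\subseteq\mathcal R_{m,1,p}$ with $p$ fixed. Part (c) follows from $\mathcal F_m\subseteq\mathcal R_{m,2,0}$.

For (b), use compactness of $\Omega$ and Cauchy's estimates. They give a neighborhood $U$ of $x_0$ on which every $h(\cdot,\eta)$ is within $Ce^{-cp}$ of its Taylor polynomial of degree $p$. Thus every $f\in\mathcal F_m$ is within $Cme^{-cp}$ of $\mathcal R_{m,1,p}$ on $U$. For $p=\lceil C'\log(2m)\rceil$ with $C'$ large, this is at most half of the bound $c[m(p+1)^k]^{-\alpha}$ from Theorem 1. ∎

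### A.2 Proof of Theorem 2

It suffices to approximate each gate $s_{i,\tau}$ by a uniformly bounded sum of $Cm$ sigmoids with bounded coefficients. We then split each coefficient into boundedly many parts of size at most one, multiply by $h_i^*$, sum over $i$, and rescale $m$ by a constant. We may assume that $m$ is large, since $f=0$ handles bounded $m$. Write $\varepsilon=\varepsilon_{m,\tau}$, and note that $m^{-7/6}\le\varepsilon\le1$.

Fix $i$, and now let $y=(z_i-z_l)_{l\ne i}\in\mathbb R^D$. By (A.1) and (A.2), $y(X)$ has a bounded density, and $y(\mathcal X)$ lies in a cube $I=[-L,L]^D$. So we may work in $L^2(I)$. The gate is
$$s(y)=\Big(1+\sum_le^{-\tau y_l}\Big)^{-1}=\mathbb E\prod_{l=1}^D\mathbf 1\{y_l-\zeta_l/\tau>0\},\tag{6}$$
where $\zeta$ has density $\pi(\zeta)=D!\,e^{-\sum_l\zeta_l}(1+\sum_le^{-\zeta_l})^{-D-1}$. For $\tau=\infty$, we use the last expression in (6) with $\zeta/\tau=0$.

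The density $\pi$ is $D!$ times a product of $D+1$ softmax weights, so it is at most $D!\,e^{-\|\zeta\|_\infty}$. Each of its derivatives is $\pi$ times a polynomial in those weights. Hence $\pi$ is a Schwartz function.

**Step 1 – Dyadic decomposition.** We use the convention $\widehat F(\xi)=\int F(u)e^{-\mathrm i\xi^\top u}du$. Choose a real function $\Phi$ with $\Phi(-\infty)=0$ whose derivative is Schwartz, with $\widehat{\Phi'}=1$ on $[-1,1]$ and $\widehat{\Phi'}=0$ outside $[-2,2]$. Then $\Psi(u)=\Phi(u)-\Phi(u/2)$ is Schwartz, and $\widehat\Psi$ is supported in $\{1/2\le|\xi|\le2\}$. Put $\Psi_0=\Phi$ and $\Psi_j=\Psi$ for $j\ge1$, so that $\sum_{j=0}^J\Psi_j(2^ju)=\Phi(2^Ju)$.

Let $J$ be the least integer with $2^{-J/2}\le\varepsilon$. Then $2^J\le2\varepsilon^{-2}\le 2m^{7/3}$. Define
$$s^J(y)=\mathbb E\prod_l\Phi\big(2^J(y_l-\zeta_l/\tau)\big).$$
The function $\Phi$ is bounded, and $\Phi-\mathbf 1_{(0,\infty)}\in L^2(\mathbb R)$. Replacing one factor at a time therefore gives
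$$\|s^J\|_\infty\le C,\qquad\|s^J-s\|_{L^2(I)}\le C\varepsilon.\tag{7}$$

Fix $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[-L,L]$. For $\mathbf j\in\{0,\dots,J\}^D$, call $j=\max_lj_l$ its *level*. Put $\lambda_l=2^{j_l}/\tau$, $\theta_j=\min\{1,\tau2^{-j}\}$ and
$$\psi_{\mathbf j}(u)=\prod_{l:j_l=0}\chi(u_l)\cdot\mathbb E\prod_l\Psi_{j_l}(u_l-\lambda_l\zeta_l).$$
On $I$ we have $s^J(y)=\sum_{\mathbf j}\psi_{\mathbf j}(2^{j_1}y_1,\dots,2^{j_D}y_D)$.

We claim that every Schwartz seminorm of $\psi_{\mathbf j}$ is $\mathcal O(\theta_j)$, uniformly in $\mathbf j$ and $\tau$. This is immediate for $\tau=\infty$. Otherwise, differentiate $\psi_{\mathbf j}$ and multiply by a monomial. Coordinates with $j_l=0$ are confined by $\chi$. In the others, substitute $u_l=(u_l-\lambda_l\zeta_l)+\lambda_l\zeta_l$ in the monomial and expand. The result is a finite sum, with bounded coefficients, of integrals
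$$\int\pi(\zeta)\prod_l(\lambda_l\zeta_l)^{a_l}F_l(u_l-\lambda_l\zeta_l)\,d\zeta.$$

If $j_l=0$, then $a_l=0$ and $F_l$ is bounded. If $j_l\ge1$, then $F_l$ is a monomial times a derivative of $\Psi$. Its Fourier transform vanishes near zero, so it has Schwartz antiderivatives of every order. Integrating by parts $a_l$ times in $\zeta_l$ cancels $\lambda_l^{a_l}$ and leaves a uniformly bounded integral. If $2^j>\tau$, then $j\ge1$, and one more integration by parts in a coordinate with $j_l=j$ gains the factor $\tau2^{-j}$. This proves the claim.

**Step 2 – Integral representation.** Let $\kappa(u)=\sigma(u+1)-\sigma(u)$. This function and each of its derivatives are $\mathcal O(e^{-|u|})$. It is the convolution of the logistic density with the indicator of a unit interval, so $\widehat\kappa$ has no zero in $[-2,2]$.

Let $\psi$ be a real Schwartz function on $\mathbb R^{D'}$ with $\widehat\psi$ supported in $\{1/2\le|\xi_1|\le2\}$. In the Fourier inversion formula, substitute $\xi=(\lambda,\lambda w)$ and use
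$$e^{\mathrm i\lambda u}=\widehat\kappa(\lambda)^{-1}\int\kappa(u-b)e^{\mathrm i\lambda b}db.$$
Fubini's theorem gives
$$\psi(u_1,u')=\int_{\mathbb R^{D'}}\rho(w,b)\,\kappa(u_1+w^\top u'-b)\,dw\,db,\tag{8}$$
where, for a dimensional constant $C_{D'}$,
$$\rho(w,b)=C_{D'}\operatorname{Re}\int\frac{\widehat\psi(\lambda,\lambda w)\,|\lambda|^{D'-1}}{\widehat\kappa(\lambda)}\,e^{\mathrm i\lambda b}d\lambda.$$
The fraction is a Schwartz function of $(\lambda,w)$, since it is supported in $1/2\le|\lambda|\le2$. The map $\psi\mapsto\rho$ is therefore continuous in the Schwartz topology.

For $\mathbf j\ne0$, relabel the coordinates so that $j_1=j$, and apply (8) to $\psi_{\mathbf j}$ with $D'=D$. Substitute $v_l=2^{j_l}w_l$ for $l\ge2$, and write $\vartheta=(v,b)$. The term of $s^J$ indexed by $\mathbf j$ becomes $\int_{\mathbb R^{D'}}F_{\mathbf j}(\vartheta,y)\,d\vartheta$, where
$$F_{\mathbf j}(\vartheta,y)=K_{\mathbf j}^{-1}\rho_{\mathbf j}(w,b)\,\kappa(\ell_\vartheta(y)),\qquad K_{\mathbf j}=2^{j_2+\dots+j_D},\qquad\ell_\vartheta(y)=2^jy_1+\sum_{l\ge2}v_ly_l-b.$$

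For $\mathbf j=0$, take a fixed real Schwartz function $\omega$ with $\omega(0)=1$ and Fourier support in $\{1/2\le|\xi|\le2\}$. Apply (8) to $\omega(u_0)\psi_0(u)$ and set $u_0=0$. This gives the same formula with $D'=D+1$, $K_0=1$, $v=w$ and $\ell_\vartheta(y)=v^\top y-b$.

**Step 3 – Allocating the samples.** For each $\mathbf j$, partition its parameter space into unit cubes centered at the integer points. Call each cube $Q$, together with its index $\mathbf j$, a *cell*. Let $w_Q$, $b_Q$ and $\ell_Q$ correspond to its center, and define
$$a_Q=\theta_jK_{\mathbf j}^{-1}\big(1+\|(w_Q,b_Q)\|\big)^{-2D-8},\qquad\bar a_Q=2^{-j/2}a_Q.$$
By Steps 1 and 2 and the boundedness of $I$, every $\vartheta$-derivative $\partial$ of order zero, one or two satisfies
$$\sup_{\vartheta\in Q}|\partial F_{\mathbf j}(\vartheta,y)|\le Ca_Qe^{-|\ell_Q(y)|}\quad(y\in I),\qquad\big\|a_Qe^{-|\ell_Q|}\big\|_{L^2(I)}\le C\bar a_Q.\tag{9}$$
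The second inequality follows by integrating first in $y_1$ when $j\ge1$, and is immediate when $j=0$.

Define $p_0<p_*<1$ by
$$\frac1{p_*}=\alpha+\frac12=1+\frac1{2(D-1)},\qquad\frac1{p_0}=\frac1{p_*}+\frac1{2k},$$
and fix $p_1\in(p_*,1)$. Since $D\ge2$,
$$p_0\ge\frac{D+1}{D+3}\ge\frac{D'}{D'+2}\ge\frac12.\tag{10}$$

A unit cube in the variables $(w,b)$ contains $\mathcal O(K_{\mathbf j})$ cell centers. Hence, for fixed $\mathbf j$ and $p\in[1/2,1]$,
$$\sum_Qa_Q^p\le C\theta_j^pK_{\mathbf j}^{1-p}.\tag{11}$$
For $p\in\{p_0,p_1\}$, sum (11) over the indices of level $j$. The sums over $j_2,\dots,j_D\le j$ are geometric, so
$$\sum_{Q\text{ of level }j}\bar a_Q^p\le C\theta_j^p\,2^{j[(D-1)(1-p)-p/2]}=C\theta_j^p\,2^{j(D-1)(1-p/p_*)}.\tag{12}$$

Put $t=\varepsilon/\sqrt m$ and $n_Q=\min\{(\bar a_Q/t)^{p_0},(\bar a_Q/t)^{p_1}\}$. We claim that
$$\sum_Qn_Q\le Cm.\tag{13}$$

Suppose first that $m\le\tau^{D-1}$, so that $t=m^{-1/p_*}$. By (12), level $j$ contributes at most $Cm(2^{j(D-1)}/m)^{1-p/p_*}$ for either choice of $p$. Use $p_0$ when $2^{j(D-1)}\le m$ and $p_1$ otherwise. Both series are geometric, and (13) follows.

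If $m>\tau^{D-1}$, then $t^{-p_0}=m\tau^{-(D-1)(1-p_0/p_*)}$. By (12) with $p=p_0$, level $j$ contributes at most
$$Cm\big[\theta_j(2^j/\tau)^{(D-1)/(2k)}\big]^{p_0}.$$
This decays geometrically on both sides of $2^j=\tau$, because $0<(D-1)/(2k)<1$. This proves (13).

Discard the cells with $\|(w_Q,b_Q)\|>m$. Their total contribution on $I$ is uniformly at most $C(J+1)^Dm^{-D-7}\le C\varepsilon$. Finitely many cells remain. In each of them, the coefficients of $\ell_\vartheta$ are $\mathcal O(2^Jm)=\mathcal O(m^4)$.

**Step 4 – Sampling.** We estimate $\int_QF_{\mathbf j}\,d\vartheta$ without bias in each remaining cell. All random choices are independent.

*Light cells, $\bar a_Q\le t$.* With probability $\bar a_Q/t$, draw $\vartheta$ uniformly from $Q$ and output $(t/\bar a_Q)F_{\mathbf j}(\vartheta,\cdot)$. Otherwise output zero. The expected number of samples is $\bar a_Q/t\le n_Q$. By (9), the variance integrated over $I$ is at most $Ct\bar a_Q\le Ct^2n_Q$.

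*Heavy cells, $\bar a_Q>t$.* Put $N=\lceil(\bar a_Q/t)^{1/(D'+2)}\rceil$, and split $Q$ into $N^{D'}$ equal subcubes. In a subcube with center $\vartheta'$, draw a uniform point $\vartheta'+V$ and output
$$\tfrac12N^{-D'}\big[F_{\mathbf j}(\vartheta'+V,\cdot)+F_{\mathbf j}(\vartheta'-V,\cdot)\big].$$
The linear Taylor terms cancel. By (9), this output differs from its mean by at most $CN^{-D'-2}a_Qe^{-|\ell_Q|}$. The integrated variance of the cell is therefore at most
$$C\bar a_Q^2N^{-D'-4}\le Ct^2(\bar a_Q/t)^{D'/(D'+2)}\le Ct^2n_Q,$$
where the last step uses (10). The number of samples is $2N^{D'}\le Cn_Q$, again by (10).

Let $S$ be the sum of all outputs. By (13) and Markov's inequality, with probability at least $1/2$ we use at most $Cm$ samples and
$$\|S-\mathbb ES\|_{L^2(I)}^2\le Ct^2m=C\varepsilon^2.\tag{14}$$

**Step 5 – Uniform boundedness.** In every cell,
$$a_Qt/\bar a_Q\le t2^{J/2}\le\sqrt{2/m}.$$
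It follows that each sample is a difference of two sigmoids with a bounded coefficient. It also follows that, at any fixed $y\in I$, each centered output is at most $Cm^{-1/2}$ in absolute value, and a cell contributes variance at most $Ca_Q^2t/\bar a_Q\le Ca_Qm^{-1/2}$.

By (11) with $p=1$, the total variance at $y$ is at most $C(J+1)^Dm^{-1/2}$. Bernstein's inequality gives
$$\mathbb P\big(|S(y)-\mathbb ES(y)|>1\big)\le2\exp\big(-c\sqrt m/\log^Dm\big).$$
For large $m$, with probability at least $3/4$, no such deviation occurs on an $m^{-5}$-net of $I$ of size $\mathcal O(m^{5D})$.

Fix an outcome in both this event and the event of (14). Then $S$ is $Cm^5$-Lipschitz. Moreover, $\mathbb ES$ is within $C\varepsilon$ of $s^J$ uniformly on $I$. Together with (7) and (14), this gives $\sup_I|S|\le C$ and $\|S-s\|_{L^2(I)}\le C\varepsilon$. ∎

### A.3 Proof of Theorem 3

We may assume that $n$ is large, since the probability bound is otherwise trivial. Take $M$ at least one more than the supremum bound in Theorem 2. Put $\delta_m^2=m\log n/n$. For $u=f-g_\tau$, define
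$$\mathcal L_n(f)=\|u\|_n^2-2\langle\epsilon,u\rangle_n.$$
Least squares minimizes $\mathcal L_n$. Each of the finitely many events used below has probability at least $1-C/n$. The first is $n^{-1}\sum_i\epsilon_i^2\le2\nu$.

**Step 1 – Uniform inequalities.** Fix $\lambda\ge1$, to be chosen in Step 3. For a fixed function $u$ with $|u|\le B$ and any $x>0$, each of the following fails with probability at most $2e^{-x}$:
$$|\langle\epsilon,u\rangle_n|\le\|u\|_n\sqrt{\frac{2\nu x}n},\qquad\|u\|^2\le2\|u\|_n^2+\frac{2B^2x}n,\qquad\|u\|_n^2\le e^\lambda\|u\|^2+\frac{B^2x}{\lambda n}.\tag{15}$$
The first is a Gaussian tail bound. The other two are Chernoff bounds for $T=u(X)^2/B^2\in[0,1]$, using $e^{-T}\le1-T/2$ and $e^{\lambda T}\le1+e^\lambda T$.

The class $\mathcal F_{m,n}$ is a Lipschitz image of a set of $m(d+q+2)$ parameters, each of size $\mathcal O(n^4)$. For $m\le n$, it therefore has an internal $1/n$-net in the supremum norm of size at most $\exp(C_0m\log n)$.

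Apply (15) on this net with $x=(C_0+3)m\log n$, take a union bound over $m$, and pass from the net to the class. For all $m\le n^{1-\gamma}$ and all $u\in\mathcal F_{m,n}-g_\tau$, we obtain
$$|\langle\epsilon,u\rangle_n|\le C_1(\delta_m\|u\|_n+1/n),\tag{16}$$
$$\|u\|^2\le C_1(\|u\|_n^2+\delta_m^2),\tag{17}$$
$$\|u\|_n^2\le C_1(e^\lambda\|u\|^2+\delta_m^2/\lambda).\tag{18}$$
Here $C_1$ does not depend on $\lambda$. The net error $\mathcal O(e^\lambda/n^2)$ in (18) is absorbed once $n$ is large.

Let $f_0\in\mathcal F_{m,n}$ be the approximant from Theorem 2. The inequality $\mathcal L_n(\widehat f_{m,n})\le\mathcal L_n(f_0)$ and (16) give
$$\|\widehat f_{m,n}-g_\tau\|_n^2\lesssim\|f_0-g_\tau\|_n^2+\delta_m^2.$$
Now (17) and (18) prove part (a).

**Step 2 – Spare experts fit the noise.** We show that there is $c_2>0$, independent of $\lambda$, with the following property. For all $4\le m\le n^{1-\gamma}$, there is a data-dependent $w\in\mathcal F_{\lfloor m/2\rfloor}$, with gating parameters of norm at most $n^4$ and $\|w\|_\infty\le1$, such that
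$$2\|w\|_n^2-2\langle\epsilon,w\rangle_n\le-3c_2\delta_m^2.\tag{19}$$

By (A.3), some true expert $h^*$ is bounded away from zero on a cube around $x_0$. Split the first-coordinate range of that cube into $N=\lceil n^{1-\gamma/2}\rceil$ equal intervals $[t_{l-1},t_l)$. Put
$$\phi_l(x)=h^*(x)\,\mathbf 1\{t_{l-1}\le x^{(1)}<t_l\}.$$
Then $\|\phi_l\|^2\ge c/N$. The second inequality in (15), with $x=3\log n$, gives $\|\phi_l\|_n^2\ge c/N$ for all $l$.

The $\phi_l$ have disjoint supports. Given the design, the variables
$$G_l=\frac{\sqrt n\,\langle\epsilon,\phi_l\rangle_n}{\sqrt\nu\,\|\phi_l\|_n}$$
are therefore independent standard Gaussians. Each exceeds $\sqrt{(\gamma/2)\log n}$ with probability at least $cn^{-\gamma/4}/\sqrt{\log n}$. By a binomial Chernoff bound, at least $n^{1-\gamma}$ of them do so.

Let $A$ consist of $\lfloor m/4\rfloor$ such indices, and set
$$w^0=\sqrt{\frac{\log n}n}\sum_{l\in A}\frac{\phi_l}{\|\phi_l\|_n}.$$
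Then $\|w^0\|_n^2\le\delta_m^2/4$ and $\langle\epsilon,w^0\rangle_n\ge c\delta_m^2$. The coefficient of each $\phi_l$ is $\mathcal O(\sqrt{N\log n/n})=o(1)$.

Replace each interval indicator by
$$\sigma\big(n^{7/2}(x^{(1)}-t_{l-1})\big)-\sigma\big(n^{7/2}(x^{(1)}-t_l)\big),$$
and call the result $w^1$. These differences are nonnegative and sum to at most one. Thus $w^1\in\mathcal F_{\lfloor m/2\rfloor}$ and $\|w^1\|_\infty=o(1)$.

With probability at least $1-C/n$, no $X_i^{(1)}$ lies within $n^{-3}$ of any $t_l$. On that event, $|w^1-w^0|\le Cne^{-\sqrt n}$ at every sample point. Hence $\|w^1\|_n^2\le\delta_m^2$ and $\langle\epsilon,w^1\rangle_n\ge c\delta_m^2$. A small constant multiple of $w^1$ satisfies (19).

**Step 3 – Accurate functions are not minimizers.** Call $f\in\mathcal F_{m,n}$ *accurate* if $\|f-g_\tau\|^2\le e^{-\lambda}\delta_m^2/\lambda$. By (18), an accurate $f$ has $\|u\|_n^2\le2C_1\delta_m^2/\lambda$. Using (16) and $1/n\le\delta_m^2/\log n$, we can fix $\lambda$ so large that, for large $n$, every accurate $f$ satisfies
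$$2\|u\|_n^2+2|\langle\epsilon,u\rangle_n|\le c_2\delta_m^2.\tag{20}$$
In particular, every accurate $f$ has $\mathcal L_n(f)\ge-c_2\delta_m^2$.

Now let $f_0$ be the approximant from Theorem 2 with $\lfloor m/2\rfloor$ experts. We have $m^{-2\alpha}/\delta_m^2=(m_n/m)^{2\alpha+1}$, so $f_0$ is accurate when $m\ge Cm_n$ with $C$ large. The function $f_0+w$ belongs to $\mathcal F_{m,n}$. By (19) and (20),
$$\mathcal L_n(\widehat f_{m,n})\le\mathcal L_n(f_0+w)\le-2c_2\delta_m^2.\tag{21}$$
So no minimizer is accurate, which proves part (b).

For part (c), the classes $\mathcal F_{m,n}$ increase with $m$. Applying (21) at $\lfloor n^{1-\gamma}\rfloor$ gives $\mathcal L_n(\widehat f_{m,n})\le-cn^{-\gamma}$ for every larger $m$. On the other hand, the Cauchy–Schwarz inequality gives $\mathcal L_n(f)\ge-2\sqrt{2\nu}\,\|f-g_\tau\|_n$. Combining the two proves (c). ∎

### A.4 Proof of Corollary 2 and Proposition 1

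**Proof of Corollary 2.** We have $m_n^{-\alpha}=(m_n\log n/n)^{1/2}=r_n$ and $m_n=o(n^{1-\gamma})$. Theorem 3(a) at $m=\lceil m_n\rceil$ gives $e_n\lesssim r_n$.

Let $m'=\lceil Cm_n\rceil$, with $C$ from Theorem 3(b). For $m'\le m\le n^{1-\gamma}$, that theorem bounds the error below by $c\delta_m$. In this range, $\delta_m\gtrsim\max\{m^{-\alpha},r_n\}$.

For $m\le m'$, the error is at least $E_m(\tau)\ge E_{m'}(\tau)$. In each of the three cases, the condition on $\tau$ makes Corollary 1 applicable up to $m'$. In case (b), this uses $k/(k-2)\le3$. Evaluating Corollary 1 at $m'$ proves (b) and (c). In case (a), it gives $E_m(\tau)\gtrsim m^{-\alpha}\gtrsim\delta_m$ for every $m\le m'$. Together with Theorem 3(a), this proves (a). ∎

**Proof of Proposition 1.** The softmax class is uniformly bounded and has a $1/n$-net of size at most $n^C$ in the supremum norm. Step 1 of Appendix A.3 therefore applies with $\log n/n$ in place of $\delta_m^2$. It gives
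$$\|\widehat g_n-g_\tau\|\lesssim\|g-g_\tau\|+(\log n/n)^{1/2}$$
for every $g$ in the class.

For large $n$, the class contains $g_{\min\{\tau,n\}}$. By (6) and Minkowski's inequality, $\|g_{\tau'}-g_\infty\|\le C(\tau')^{-1/2}$ for every $\tau'\ge1$. Hence $\|g_{\min\{\tau,n\}}-g_\tau\|\le Cn^{-1/2}$, and the result follows. ∎
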